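# The limit sets of anisotropic regularization for monotone box variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a box in $R^n_+$. The anisotropic regularization of a variational inequality on $K$ has one parameter for each coordinate, and its solutions may have many limit points as the parameters tend to zero. We determine all sets of limit points that occur for continuous monotone functions with a given nonempty compact convex solution set $S$. If $S\subset\operatorname{int}K$, they are exactly the closed sets of weak Pareto minimal points of $S$ whose local Pareto minimal points are precisely the Pareto minimal points of $S$. For general $S$ the same holds with a radial form of weak minimality. Each such set is realized by the gradient of a $C^\infty$ convex function. The Sierpiński carpet occurs and, up to homeomorphism, so does every compact connected polyhedron. The polyhedra also occur for linear complementarity problems with column sufficient matrices.

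*Keywords:* Box variational inequality problem; Anisotropic regularization; Limit set; Pareto minimal element; Column sufficiency

## 1. Introduction

Let $f:R^n\to R^n$ be continuous and let $K\subset R^n_+$ be a closed rectangular box with nonempty interior. The box variational inequality problem $\mathrm{BVI}(f,K)$ asks for $x\in K$ with

$$\langle f(x),y-x\rangle\ge 0\quad\text{for all }y\in K.$$

Its solution set is denoted by $\mathrm{SOL}(f,K)$. The case $K=R^n_+$ is the nonlinear complementarity problem.

Tikhonov regularization replaces $f$ by $f(x)+\varepsilon x$. For a solvable monotone complementarity problem, the regularized solutions converge to the solution of least norm (Subramanian [9]). For a $\mathbf P_0$-function with a nonempty bounded solution set they approach that set (Facchinei and Kanzow [4], Ravindran and Gowda [7]). Sznajder and Gowda [11] showed that their accumulation points are weak Pareto minimal solutions. Limit points of related trajectories are studied in [12,13].

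Sznajder [10] introduced the *anisotropic regularization* $f+g(\cdot,\boldsymbol\varepsilon)$, where $\boldsymbol\varepsilon\in R^n_{++}$ and $g(x,\boldsymbol\varepsilon)=(g_i(x_i,\varepsilon_i))_{i=1}^n$. The functions $g_i$ are continuous and satisfy his condition $(\kappa)$:

- $g_i(\cdot,\varepsilon)$ is a strictly increasing map of $R$ onto $R$, with $g_i(0,\varepsilon)=0$;
- $g_i(t,\varepsilon)\to0$ as $(t,\varepsilon)\to(t^*,0)$, for every real $t^*$.

The basic example is $g_i(t,\varepsilon)=\varepsilon t$. For a $\mathbf P_0$-function the regularized problem has a unique solution $x(\boldsymbol\varepsilon)$. Theorem 4.1 of [10] says that limits of such solutions lying in $\operatorname{int}K$ are again weak Pareto minimal.

That theorem concerns one limit point at a time. Since a vector can tend to zero in many ways, it is natural to consider the whole *limit set*

$$\Lambda(f)=\{\lim_k x(\boldsymbol\varepsilon^k):\ \boldsymbol\varepsilon^k\in R^n_{++},\ \boldsymbol\varepsilon^k\to0\}$$

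and to ask which sets arise in this way. The question is already nontrivial for monotone $f$ and $g_i(t,\varepsilon)=\varepsilon t$. Along a ray of parameters one obtains a solution of least weighted norm, which is Pareto minimal. Rays do not show what happens when the ratios $\varepsilon_i/\varepsilon_j$ degenerate.

We answer the question for monotone functions with nonempty bounded solution sets (Theorem 4.1). Apart from closedness and a radial form of the weak Pareto property, there is exactly one restriction: *the local Pareto minimal points of $\Lambda(f)$ are the Pareto minimal solutions.* Every set obeying these conditions is the limit set of a $C^\infty$ convex program. Section 5 draws topological consequences and gives a counterpart for linear complementarity problems.

The fact that Pareto minimal solutions are limits is an analogue of the density theorem of Arrow, Barankin and Blackwell [1], and of the lower convergence of minimal points in convex vector optimization [6]. The closest constructions known to us are those of Bolte and Pauwels [2]. Extending work of Torralba, they interpolate convex level sets in the plane and obtain, among other examples, a Tikhonov path of infinite length. Our construction uses a different method, works in every dimension, and prescribes the limit set exactly.

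## 2. Preliminaries

The box $K\subset R^n_+$ and the function $g$ are fixed, and $a$ is the least element of $K$. Inequalities between vectors, the maximum $x\vee y$ and the positive part $x_+$ are taken componentwise. We write $|x|$ for the Euclidean norm, $e$ for the vector of ones, and $[x,y]$ for the segment joining two vectors.

**Definition 2.1.** Let $x\in A\subset K$. We call $x$

- *Pareto minimal* in $A$ if no $y\in A\setminus\{x\}$ satisfies $y\le x$;
- *locally Pareto minimal* if no such $y$ exists in some neighborhood of $x$;
- *weak Pareto minimal* if no $y\in A$ satisfies $y<x$;
- *radially minimal* if no $y\in A\setminus\{x\}$ satisfies $y-a\le\theta(x-a)$ with $\theta\in(0,1)$.

The sets of Pareto minimal, locally Pareto minimal and radially minimal points are denoted by $\operatorname{Min}A$, $\operatorname{LMin}A$ and $\operatorname{RMin}A$.

Radial minimality is essentially Farrell's notion of efficiency [5]. It implies weak Pareto minimality, and the two notions agree at points $x>a$, in particular on $\operatorname{int}K$.

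**Definition 2.2.** Consider the products $(x_i-y_i)(f_i(x)-f_i(y))$, $1\le i\le n$, for arbitrary $x\ne y$. The function $f$ is

- *monotone* if their sum is always nonnegative;
- *column sufficient* if they all vanish whenever they are all nonpositive;
- a *$\mathbf P_0$-function* if some product with $x_i\neq y_i$ is always nonnegative.

Each property implies the next. For affine functions the second is the matrix property of Cottle, Pang and Venkateswaran [3].

For the rest of this section, $f$ is a continuous $\mathbf P_0$-function. A variational inequality on a box holds coordinate by coordinate. Hence, if $q\in R^n$, $x\in\mathrm{SOL}(f+q,K)$ and $y\in\mathrm{SOL}(f,K)$, then

$$(x_i-y_i)(f_i(x)-f_i(y))\le-q_i(x_i-y_i)\quad\text{for all }i.\tag{2.1}$$

**Theorem 2.3** (Sznajder [10, Proposition 3.3 and Theorem 2.3]). *For $g$ satisfying $(\kappa)$ and $\boldsymbol\varepsilon>0$, the map $x\mapsto x-\Pi_K(x-f(x)-g(x,\boldsymbol\varepsilon))$ is a homeomorphism of $R^n$, where $\Pi_K$ is the Euclidean projection. Its zero is $x(\boldsymbol\varepsilon)$.*

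**Lemma 2.4.** *Let $G(x,s)=(G_i(x_i,s))_i$ be continuous on $R^n\times[0,1]$, with each $G_i(\cdot,s)$ strictly increasing and onto $R$. Then $\mathrm{BVI}(f+G(\cdot,s),K)$ has a unique solution, which is continuous in $s$.*

**Proof.** Extend $G$ continuously to $s\in R$, constantly on each side of $[0,1]$. Put $F(x,s)=x-\Pi_K(x-f(x)-G(x,s))$. Theorem 2.3, applied to $f+G(0,s)$ and the functions $\varepsilon(G_i(t,s)-G_i(0,s))$, shows that $F(\cdot,s)$ is bijective. By invariance of domain, the continuous bijection $(x,s)\mapsto(F(x,s),s)$ has a continuous inverse. $\square$

Put $X_\delta=\{x(\boldsymbol\varepsilon):0<\boldsymbol\varepsilon\le\delta e\}$. These sets are connected by Lemma 2.4, and

$$\Lambda(f)=\bigcap_{\delta>0}\overline{X_\delta}.\tag{2.2}$$

For fixed $\delta>0$, $y\in K$ and $0<\boldsymbol\varepsilon\le\delta e$, define diagonal maps by

$$G_i^{\boldsymbol\varepsilon,y}(t)=\max\{g_i(t,\varepsilon_i),\ g_i(t,\delta)-g_i(y_i,\delta)\},\qquad H_i^y(t)=(g_i(t,\delta)-g_i(y_i,\delta))_+.$$

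**Lemma 2.5.** *Let $z\in\mathrm{SOL}(f+q,K)$. Suppose that for each $i$ either $z_i=q_i=0$, or $0<q_i\le g_i(z_i,\delta_i)$ for some $\delta_i\in(0,\delta]$. Then $z\in X_\delta$. In particular, the solution of $\mathrm{BVI}(f+G^{\boldsymbol\varepsilon,y},K)$ belongs to $X_\delta$.*

**Proof.** By $(\kappa)$ and the intermediate value theorem, $q=g(z,\boldsymbol\varepsilon')$ with $0<\boldsymbol\varepsilon'\le\delta e$. Thus $z=x(\boldsymbol\varepsilon')$. For the last assertion take $q=G^{\boldsymbol\varepsilon,y}(z)$. $\square$

## 3. Properties of the limit set

In this section $S=\mathrm{SOL}(f,K)$ need be neither bounded nor convex. The second inclusion below refines the weak Pareto property of [10,11], by the same kind of argument.

**Proposition 3.1.** *For a continuous $\mathbf P_0$-function $f$, the set $\Lambda(f)$ is closed, $\Lambda(f)\subset S$, and $\Lambda(f)\subset\operatorname{RMin}S$. If $\Lambda(f)$ is bounded, it is connected.*

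**Proof.** Closedness follows from (2.2), and the first inclusion from $(\kappa)$.

Let $v\in\Lambda(f)$, and suppose that $y\in S\setminus\{v\}$ satisfies $y-a\le\theta(v-a)$ with $\theta\in(0,1)$. For each $i$, either $y_i<v_i$ or $y_i=a_i$. So every $x=x(\boldsymbol\varepsilon)$ close to $v$ satisfies $x\ge y$ and $x\ne y$. If $x_i\neq y_i$, then $x_i>0$ and $g_i(x_i,\varepsilon_i)>0$. Now (2.1) contradicts the $\mathbf P_0$-property.

Suppose $\Lambda(f)$ is bounded and disconnected. Then there is a bounded open set $O$ such that $\Lambda(f)$ meets both $O$ and its exterior, but not $\partial O$. Every $X_\delta$ meets the compact set $\partial O$, which contradicts (2.2). $\square$

**Lemma 3.2.** *Let $f$ be column sufficient, $p\in S$ and $p\le y\in K$. Every solution $z$ of $\mathrm{BVI}(f+H^y,K)$ satisfies $z\le y$ and $z\in S$.*

**Proof.** By (2.1),

$$(z_i-p_i)(f_i(z)-f_i(p))\le-H_i^y(z_i)(z_i-p_i)\le0,$$

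and the last inequality is strict if $z_i>y_i$. Column sufficiency gives $z\le y$. Hence $H^y(z)=0$ and $z\in S$. $\square$

**Proposition 3.3.** *If $f$ is continuous and column sufficient, then $\operatorname{LMin}\Lambda(f)=\operatorname{Min}S$.*

**Proof.** Let $p\in\operatorname{Min}S$ and fix $\delta,r>0$. For $0<\tau\le\delta$, let $z_\tau(s)$ be the path given by Lemma 2.4 for

$$G_i(t,s)=\max\{g_i(t,\tau)-(1-s)g_i(p_i,\tau),\ g_i(t,\delta)-g_i(p_i,\delta)\}.$$

Then $z_\tau(0)=p$, and $z_\tau(1)\in X_\delta$ by Lemma 2.5.

Suppose that $|z_\tau(1)-p|\ge r$ along a sequence $\tau\to0$. Each of these paths meets the sphere $|z-p|=r$. An accumulation point $z$ of the intersection points solves $\mathrm{BVI}(f+H^p,K)$. Lemma 3.2 gives $z\in S$ and $z\le p$, contrary to the minimality of $p$. As $r$ and $\delta$ are arbitrary, $p\in\Lambda(f)$. Since $\Lambda(f)\subset S$, we get $p\in\operatorname{LMin}\Lambda(f)$.

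Now let $v\in\Lambda(f)\setminus\operatorname{Min}S$. Choose $p\in S\setminus\{v\}$ with $p\le v$, and fix $0<r<|v-p|$ and $\delta>0$. Take $x^k=x(\boldsymbol\varepsilon^k)\to v$ with $\boldsymbol\varepsilon^k\to0$, $\boldsymbol\varepsilon^k\le\delta e$ and $|x^k-v|<r$. Let $z_k(s)$ solve

$$\mathrm{BVI}\bigl(f+G^{\boldsymbol\varepsilon^k,\,(1-s)x^k+sp},K\bigr),\qquad0\le s\le1.$$

This is a continuous path in $X_\delta$ that starts at $x^k$. Let $s_k$ be the largest $s$ with $|z_k(s)-v|\le r$. Passing to a subsequence, we may assume that $s_k\to s^*$ and $z_k(s_k)\to z$.

The point $z$ solves $\mathrm{BVI}(f+H^y,K)$ with $y=(1-s^*)v+s^*p$. By Lemma 3.2, $z\le y\le v$. If $s^*=1$, then $z\le p\le v$ and $|z-v|>r$, which is false. So $s_k<1$ for large $k$, and therefore $|z-v|=r$.

Thus the compact set $\{z:z\le v,\ |z-v|=r\}$ meets every $\overline{X_\delta}$, and so it meets $\Lambda(f)$. Since $r$ can be arbitrarily small, $v\notin\operatorname{LMin}\Lambda(f)$. $\square$

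**Example 3.4.** The $\mathbf P_0$-property is not enough for Proposition 3.3, even when $S$ is compact and convex. Let $K=[0,2]\times[0,1]$ and

$$f(x)=-(1-x_2)_+\,\bigl(1,\ (x_1-1)_+\bigr).$$

To check the $\mathbf P_0$-property, assume $x_2\ge y_2$. Use the first index if $x_2=y_2$ or $x_1>y_1$, and the second otherwise. Here $S=[0,2]\times\{1\}$. A regularized solution near $S$ has $x_2>0$, hence $f_2(x)<0$, hence $x_1>1$. So the only Pareto minimal solution, $(0,1)$, is not a limit.

## 4. Characterization of the limit sets

We can now state the main theorem.

**Theorem 4.1.** *Let $K\subset R^n_+$ be a closed box with nonempty interior, and let $g$ satisfy $(\kappa)$. Let $S\subset K$ be nonempty, compact and convex, and let $L\subset S$. The following are equivalent:*

(a) *$L$ is closed, $L\subset\operatorname{RMin}S$, and $\operatorname{LMin}L=\operatorname{Min}S$.*

(b) *$S=\mathrm{SOL}(\nabla\Phi,K)$ and $L=\Lambda(\nabla\Phi)$ for some convex $\Phi\in C^\infty(R^n)$.*

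(c) *$S=\mathrm{SOL}(f,K)$ and $L=\Lambda(f)$ for some continuous monotone $f$.*

(d) *$S=\mathrm{SOL}(f,K)$ and $L=\Lambda(f)$ for some continuous column sufficient $f$.*

The substance is the implication (a)$\Rightarrow$(b), for which we need some lemmas on convex functions.

Choose $R_0$ with $y\le(R_0-2)e$ for all $y\in S$, and put

$$Q=\{x\in K:x\le R_0e\},\qquad Q_b=\{x\in Q:x\le b\},\qquad D=\operatorname{diam}Q.$$

Let $\mathcal C$ be the set of continuous convex functions on $Q$, with the uniform norm $\|\cdot\|$. Call $u$ *antitone* if $x\le y$ implies $u(x)\ge u(y)$. For $u\in\mathcal C$ define

$$u^\downarrow(b)=\min_{Q_b}u,\qquad E(u)=\{x\in Q:\ u(y)>u(x)\text{ for all }y\in Q_x\setminus\{x\}\}.$$

The set $E(u)$ will stand in for the set of regularized solutions. We use three elementary facts.

**(E1)** The minimum of $u$ on $Q_b$ is attained in $E(u)$: take a minimizer with least coordinate sum. The function $u^\downarrow$ is antitone and belongs to $\mathcal C$, and $E(u^\downarrow)=E(u)$.

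**(E2)** If $x\in E(u)$ and $u_k\to u$ in $\mathcal C$, then $\operatorname{dist}(x,E(u_k))\to0$. Indeed, $x$ is the unique minimizer of $u$ on $Q_x$, so minimizers of $u_k$ on $Q_x$ tend to $x$.

**(E3)** A finite function on the polytope $Q$ with closed convex epigraph belongs to $\mathcal C$ [8, Theorem 10.2].

We say that $w\in\mathcal C$ is *strict at* $z$ if $w(\frac{z+y}2)<\frac12(w(z)+w(y))$ for all $y\in Q\setminus\{z\}$.

**Lemma 4.2.** *Let $u\in\mathcal C$, let $z\in E(u)$ minimize $u$ on $Q_b$, and let $\sigma<u(z)$ and $\eta>0$. There is $w\in\mathcal C$ such that*

(i) *$u\le w\le u+\eta$, and $w=u$ exactly on $\{u\le\sigma\}$;*

(ii) *$E(w)\subset E(u)$;*

(iii) *$w$ has a minimizer $z^*$ on $Q_b$ with $|z^*-z|<\eta$, and $w$ is strict at $z^*$.*

**Proof.** Let $A$ be the set of minimizers of $u$ on $Q_b$. For $\tau>0$ put

$$h(x)=C-|(x-z)_+|^2-\tau|x|^2,$$

with $C$ so large that $h>0$ on $Q$. The function $h$ is strictly concave and antitone on $Q$. Its unique maximizer $x_\tau$ on $A$ satisfies $|(x_\tau-z)_+|^2\le\tau|z|^2$. Since $z\in\operatorname{Min}A$, we have $x_\tau\to z$ as $\tau\to0$. Fix $\tau$ with $|x_\tau-z|<\eta$, and set

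$$T=(u-\sigma)_+^2/h,\qquad w=u+\gamma T\quad(\gamma>0).$$

The function $\alpha^2/\beta$ is convex on $R_+\times R_{++}$, nondecreasing in $\alpha$, and strictly decreasing in $\beta$ when $\alpha>0$. Hence $T$ is convex, and strict concavity of $h$ makes $T$ strict at every point of $\{u>\sigma\}$. This set contains $Q_b$.

Property (i) holds for small $\gamma$. If $y\le x$ and $u(y)\le u(x)$, then $w(y)\le w(x)$, which gives (ii).

Let $z_\gamma$ minimize $w$ on $Q_b$. Comparison with $x_\tau$ gives $T(z_\gamma)\le T(x_\tau)$ and $u(z_\gamma)\le u(z)+\gamma T(x_\tau)$. Every accumulation point of $z_\gamma$ as $\gamma\to0$ therefore lies in $A$ and has $h\ge h(x_\tau)$. So $z_\gamma\to x_\tau$, which gives (iii). $\square$

The next lemma moves a minimizer upward by an arbitrarily small change of $w^\downarrow$. New points of $E$ appear only near the segment travelled.

**Lemma 4.3.** *Let $z$ minimize $w\in\mathcal C$ on $Q_b$, let $w$ be strict at $z$, and let $z\le z'\le b$. For $\beta<w(z)$ and $x\in Q$ put*

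$$w_\beta(x)=\min\{(1-t)\beta+tw(y):\ t\in[0,1],\ y\in Q,\ (1-t)z'+ty\le x\}.\tag{4.1}$$

*Then $w_\beta$ is an antitone member of $\mathcal C$, and*

(i) *$w^\downarrow-(w(z)-\beta)\le w_\beta\le w^\downarrow$;*

(ii) *$z'$ belongs to $E(w_\beta)$ and minimizes $w_\beta$ on $Q_b$;*

(iii) *if $V$ is a neighborhood of $[z,z']$ in $Q$, then $E(w_\beta)\subset E(w)\cup V$ for all $\beta$ close enough to $w(z)$.*

**Proof.** The function $w_\beta$ is clearly antitone. Take the convex hull of $(z',\beta)$ and the graph of $w$, which is compact, and add $R_+^{n+1}$. The part of this set over $Q$ is the epigraph of $w_\beta$. So $w_\beta\in\mathcal C$ by (E3).

Part (i). The upper bound comes from $t=1$. Since $w^\downarrow(z')=w(z)$, every pair $(t,y)$ in (4.1) satisfies $w^\downarrow(x)\le(1-t)w(z)+tw(y)$. This gives the lower bound.

Part (ii). Let $x\in Q_b$, and let $(t,y)$ be feasible in (4.1) with $t>0$. Then $(1-t)z+ty\in Q_b$, so $w(z)\le(1-t)w(z)+tw(y)$. Thus $w(y)\ge w(z)>\beta$. It follows that the minimum of $w_\beta$ on $Q_b$ is $\beta$, and that it is attained exactly on $\{x:z'\le x\le b\}$.

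Part (iii). Let $x\in E(w_\beta)$, and let $(t,y)$ be optimal in (4.1). By (E1) we may take $y\in E(w)$. The definition of $E(w_\beta)$ forces $x=(1-t)z'+ty$, so there is nothing to prove if $t\in\{0,1\}$.

Let $0<t<1$. On $[z',y]$ the convex function $w_\beta$ lies below the affine interpolant of $\beta$ and $w(y)$, and it equals that interpolant at the parameter $t$. The two therefore agree throughout. Hence

$$\frac{\beta+w(y)}2=w_\beta\Bigl(\frac{z'+y}2\Bigr)\le w\Bigl(\frac{z+y}2\Bigr),$$

that is,

$$\frac{w(z)+w(y)}2-w\Bigl(\frac{z+y}2\Bigr)\le\frac{w(z)-\beta}2.$$

The left side is continuous in $y\in Q$ and positive for $y\ne z$. So all such $y$ approach $z$ uniformly as $\beta\uparrow w(z)$, and then $x\in V$. $\square$

**Lemma 4.4.** *Assume (a). For $v\in L$ and $r>0$ there are points $y_0\le y_1\le\dots\le y_m=v$ of $L$ with $y_0\in\operatorname{Min}S$ and $|y_{j+1}-y_j|<r$.*

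**Proof.** Put $v_0=v$, and let $v_{k+1}$ minimize the coordinate sum on

$$\{y\in L:\ y\le v_k,\ |y-v_k|\le r/2\}.$$

The sequence decreases to some $p\in L$. Take $k$ with $|v_k-p|\le r/4$. Then every $y\in L$ with $y\le p$ and $|y-p|\le r/4$ competes in the definition of $v_{k+1}$. Since $v_{k+1}\ge p$, all such $y$ equal $v_{k+1}$. So $v_{k+1}=p\in\operatorname{LMin}L=\operatorname{Min}S$. Now reverse the order of $v_0,\dots,v_{k+1}$. $\square$

**Proposition 4.5.** *Assume (a), and let $d(x)=\operatorname{dist}(x,L)$. There is a nonnegative $\varphi\in\mathcal C$ with zero set $S$ such that*

$$L\subset\overline{E(\varphi)}\qquad\text{and}\qquad d\le2D\varphi\ \text{ on }E(\varphi).\tag{4.2}$$

**Proof.** *Step 1: a starting function.* For $x\in Q$ put

$$\rho(x)=\min\{s\in[0,1]:\ sa+(1-s)y\le x\text{ for some }y\in S\}.$$

This function is antitone and vanishes on $S$, and $\rho\in\mathcal C$ by (E3).

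Let $x\in E(\rho)$ and $s=\rho(x)$. The point $y$ in the definition may be taken in $\operatorname{Min}S\subset L$, and then necessarily $x=sa+(1-s)y$. Hence $d(x)\le D\rho(x)$. It follows that

$$E(\rho)\subset N\cup L,\qquad\text{where }N=\{x\in Q:d(x)<2D\rho(x)\}.$$

The set $N$ is open in $Q$. Let $\mathcal U$ consist of the antitone $u\in\mathcal C$ such that

- $u\ge\rho$;
- $u=\rho$ on $\{\rho\le\sigma\}$ for some $\sigma>0$;
- $E(u)\subset N\cup L$.

Then $\rho\in\mathcal U$.

*Step 2: reaching one point.* We claim that for $v\in L$ and $r>0$, the functions $u$ with $\operatorname{dist}(v,E(u))<r$ are dense in $\mathcal U$.

Since $a\in E(u)$ for every $u$, we may assume $v\ne a$. Given $u\in\mathcal U$, choose $s\in(0,1)$ such that $Ds<r$ and $u=\rho$ on $\{\rho\le s\}$. Take a chain $y_0,\dots,y_m$ from Lemma 4.4 with steps shorter than $Ds$, and put

$$z_j=sa+(1-s)y_j,\qquad b=z_m,\qquad\sigma=s/2.$$

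Radial minimality of $v$ gives $\rho(b)\ge s$, while $\rho(z_0)\le s$. Therefore

$$\rho\ge s\ \text{ on }Q_b,\qquad\rho=s\ \text{ on }\{x:z_0\le x\le b\}.\tag{4.3}$$

We have $|z_j-y_j|\le Ds$ and $|z_{j+1}-z_j|<Ds$. Together with (4.3), this shows that each segment $[z_j,z_{j+1}]$ lies in $N$.

We prove the following statement by induction on $j$.

$(P_j)$ *For every $\eta>0$ there is $u_j\in\mathcal U$ with $\|u_j-u\|<\eta$ and $u_j=\rho$ on $\{\rho\le\sigma\}$, such that some point of $E(u_j)$ within distance $\eta$ of $z_j$ minimizes $u_j$ on $Q_b$.*

For $j=0$ take $u_0=u$. By (4.3), $z_0$ minimizes $u$ on $Q_b$, with value $s$. If $x\in Q_{z_0}$ and $u(x)\le s$, then $\rho(x)=s$. So $sa+(1-s)y\le x\le z_0$ for some $y\in S$. As $y_0\in\operatorname{Min}S$, this forces $y=y_0$ and $x=z_0$. Thus $z_0\in E(u)$.

Assume $(P_j)$ with $j<m$, and take $\eta$ small. Lemma 4.2, applied to $u_j$, gives $w$ and $z^*$ with $|z^*-z_j|<2\eta$. Moreover $w\ge\rho$, $w=\rho$ on $\{\rho\le\sigma\}$, and $w(z^*)>s$.

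Put $z'=z^*\vee z_{j+1}$. Then $z^*\le z'\le b$, and $|z'-z_{j+1}|<2\eta$ because $z_j\le z_{j+1}$. Also $\rho(z')=s$ by (4.3). For small $\eta$ the segment $[z^*,z']$ lies in $N$.

Apply Lemma 4.3 to $w$, $z^*$ and $z'$, with $V=N$ and with $\beta>s$ close to $w(z^*)$. Set $u_{j+1}=w_\beta$. Then

$$E(u_{j+1})\subset E(w)\cup N\subset E(u_j)\cup N\subset N\cup L.$$

Since $\rho$ is convex and antitone, $w\ge\rho$ and $\beta>\rho(z')$, formula (4.1) gives $\rho\le u_{j+1}\le w$. In particular, $u_{j+1}=\rho$ on $\{\rho\le\sigma\}$, so $u_{j+1}\in\mathcal U$.

Since $u_j$ is antitone, $u_j\le w^\downarrow\le u_j+\eta$. Hence $\|u_{j+1}-u_j\|\le\eta$ once $w(z^*)-\beta\le\eta$. By Lemma 4.3(ii), the point $z'$ verifies $(P_{j+1})$ with $2\eta$ in place of $\eta$. This completes the induction.

Since $|z_m-v|\le Ds<r$, the statement $(P_m)$ proves the claim.

*Step 3: reaching all points.* By (E2) and Step 2, the sets

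$$\{u\in\overline{\mathcal U}:\operatorname{dist}(v,E(u))<1/k\}$$

are open and dense in the complete space $\overline{\mathcal U}$. Let $v$ run through a countable dense subset of $L$, and $k$ through the positive integers. Baire's theorem gives $u\in\overline{\mathcal U}$ with $L\subset\overline{E(u)}$.

This $u$ vanishes on $S$ and satisfies $u\ge\rho$. By (E2), $E(u)\subset\overline{N\cup L}$. Hence $d\le2D\rho\le2Du$ on $E(u)$. Put

$$\varphi=\max\{u,\ \operatorname{dist}(\cdot,S)/(2D)\}.$$

Its zero set is $S$. We have $\varphi\ge u$, with equality on $E(u)$. By (E1), $\varphi^\downarrow=u^\downarrow$ and therefore $E(\varphi)=E(u)$. This proves (4.2). $\square$

**Proof of Theorem 4.1.** The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate, and (d)$\Rightarrow$(a) follows from Propositions 3.1 and 3.3. Assume (a), and let $\varphi$ be given by Proposition 4.5.

*Construction of $\Phi$.* Choose $x^j\in E(\varphi)$, $j\ge1$, with $d(x^j)\le1/j$ and such that every point of $L$ is a subsequential limit of $(x^j)$. Then $\varphi(x^j)\to0$, so each set

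$$J_k=\{j:\varphi(x^j)>1/k\}$$

is finite. Since $x^j\in E(\varphi)$, compactness provides $\gamma_j\in(0,1]$ such that

$$x\in Q,\quad x\le x^j+\gamma_je,\quad\varphi(x)\le\varphi(x^j)+\gamma_j\quad\Longrightarrow\quad|x-x^j|\le1/j.\tag{4.4}$$

Forming $H^{x^j}$ with $\delta=1/j$, put

$$P_j(x)=\sum_i\int_{a_i}^{x_i}H_i^{x^j}(t)\,dt,\qquad\pi_j=\min_i\int_{x_i^j}^{x_i^j+\gamma_j}H_i^{x^j}(t)\,dt>0.$$

If $x\in K$ and $P_j(x)<\pi_j$, then $x\le x^j+\gamma_je$. In that case $x\in Q$, by the choice of $R_0$.

Every member of $\mathcal C$ is a uniform limit on $Q$ of convex functions in $C^\infty(R^n)$. To see this, approximate it by a finite maximum of affine minorants and mollify. Taking $\tau_k\in(0,1]$ small enough, we thus find convex $\varphi_k\in C^\infty(R^n)$ with

$$\bigl\|\varphi_k-\varphi-\tau_k|\cdot|^2\bigr\|\le\frac{\tau_k}k,\qquad\|\varphi_k-\varphi\|\le\frac1k,\qquad\|\varphi_k-\varphi\|\le\frac{\gamma_j}2\ \ (j\in J_k).\tag{4.5}$$

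Fix a convex $\chi\in C^\infty(R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi'>0$ on $(0,\infty)$. Define

$$\Phi=\sum_{k\ge1}c_k\,\chi(\varphi_k-2/k).$$

We choose $c_k\in(0,2^{-k}]$ so small that the $k$th term has two properties:

- its derivatives of order at most $k$ are bounded by $2^{-k}$ on the ball $|x|\le k$;
- its value at $x^j$ is less than $2^{-k}\pi_j$ for each $j\in J_k$.

Then $\Phi$ is nonnegative, convex and $C^\infty$.

Call $k$ *active* at $x\in Q$ if $\varphi_k(x)>2/k$. By (4.5), this holds if $\varphi(x)>3/k$, and it holds only if $\varphi(x)>1/k$. Consequently $\Phi(x^j)<\pi_j$ for all $j$, and the zero set of $\Phi$ in $Q$ is $S$. Since $Q$ is a neighborhood of $S$ in $K$, convexity shows that the zero set in $K$ is also $S$. Hence $\mathrm{SOL}(\nabla\Phi,K)=S$. From now on $f=\nabla\Phi$.

*The inclusion $\Lambda(f)\subset L$.* Let $x=x(\boldsymbol\varepsilon)\in Q$. We show that

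$$\operatorname{dist}(x,E(\varphi))^2\le2\varphi(x).\tag{4.6}$$

For $y\in Q_x\setminus\{x\}$ we have

$$\langle\nabla\Phi(x),y-x\rangle\ge\langle g(x,\boldsymbol\varepsilon),x-y\rangle>0.\tag{4.7}$$

If no index is active at $x$, then $\nabla\Phi(x)=0$, and (4.7) forces $x=a\in E(\varphi)$.

Otherwise, normalize the numbers $c_k\chi'(\varphi_k(x)-2/k)$ to weights $\lambda_k$ with sum one. Put $\psi=\sum\lambda_k\varphi_k$ on $Q$, and $\tau=\sum\lambda_k\tau_k>0$. By (4.7) and the gradient inequality for each $\varphi_k$, the point $x$ minimizes $\psi$ on $Q_x$. Only active indices have positive weight, so (4.5) yields

$$\bigl\|\psi-\varphi-\tau|\cdot|^2\bigr\|\le\tau\varphi(x).$$

Let $x'$ minimize $\varphi+\tau|\cdot|^2$ on $Q_x$. Then $x'\in E(\varphi)$, because $Q\subset R^n_+$. Strong convexity gives $\tau|x-x'|^2\le2\tau\varphi(x)$, which is (4.6).

Now let $v\in\Lambda(f)$. Then $v\in S$, and (4.6) shows that $v\in\overline{E(\varphi)}$. By (4.2), $d(v)\le2D\varphi(v)=0$. So $v\in L$.

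*The inclusion $L\subset\Lambda(f)$.* By (2.2) and the choice of the points $x^j$, it suffices to show that

$$\operatorname{dist}\bigl(x^j,\overline{X_{1/j}}\bigr)\le1/j\quad\text{for all }j.$$

If $\varphi(x^j)=0$, then $x^j\in\operatorname{Min}S$, and Proposition 3.3 gives $x^j\in\Lambda(f)$. So assume $\varphi(x^j)>0$.

Take $\delta=1/j$ and $0<\varepsilon\le\delta$, and let $z_\varepsilon\in X_\delta$ solve $\mathrm{BVI}(f+G^{\varepsilon e,x^j},K)$. This point minimizes the convex function

$$\Phi(x)+\sum_i\int_{a_i}^{x_i}G_i^{\varepsilon e,x^j}(t)\,dt$$

on $K$. The $i$th integrand is at least $H_i^{x^j}$ for $t\ge a_i$, and it tends to zero uniformly on $[a_i,x_i^j]$ as $\varepsilon\to0$. Comparison with $x^j$ gives

$$\Phi(z_\varepsilon)+P_j(z_\varepsilon)\le\Phi(x^j)+o(1).$$

Since $\Phi(x^j)<\pi_j$, we have $z_\varepsilon\in Q$ and $z_\varepsilon\le x^j+\gamma_je$ for small $\varepsilon$. An accumulation point $z\in\overline{X_\delta}$ obeys the same bound, and $\Phi(z)\le\Phi(x^j)$.

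Some index $k$ that is active at $x^j$ must satisfy $\varphi_k(z)\le\varphi_k(x^j)$, since otherwise $\Phi(z)>\Phi(x^j)$. For this index $j\in J_k$, so (4.5) gives $\varphi(z)\le\varphi(x^j)+\gamma_j$. By (4.4), $|z-x^j|\le1/j$. $\square$

## 5. The shape of the limit set

The first consequence is that the weak Pareto property of [10] cannot be improved for any compact convex $S\subset\operatorname{int}K$, even for smooth convex programs.

**Corollary 5.1.** *For every nonempty compact convex $S\subset K$ there is a convex $\Phi\in C^\infty(R^n)$ with $\mathrm{SOL}(\nabla\Phi,K)=S$ and $\Lambda(\nabla\Phi)=\operatorname{RMin}S$. If $S\subset\operatorname{int}K$, this is the set of all weak Pareto minimal points of $S$.*

**Proof.** Suppose $y\ne v$ and $y-a\le\theta(v-a)$, and let $\theta<\theta'<1$. Then $y\ne v'$ and $y-a\le\theta'(v'-a)$ for all $v'\in K$ near $v$. So $\operatorname{RMin}S$ is closed, and it clearly contains $\operatorname{Min}S$. If $v\in\operatorname{RMin}S$, $p\in S$ and $p\le v$, then $[p,v]\subset\operatorname{RMin}S$. Hence condition (a) holds. $\square$

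**Example 5.2.** Let $K=R^3_+$ and $S=[1,2]^3$, and let $L$ be the standard Sierpiński carpet in the face $x_3=1$. Then $L\subset\operatorname{RMin}S$ and $\operatorname{Min}S=\{e\}$.

Each point of $L$ is a limit from below of lower left corners of retained squares. From any such corner other than $e$, one can move left or down along an edge of a retained square. So $\operatorname{LMin}L=\{e\}$. The carpet is therefore the limit set of a $C^\infty$ convex program in three variables.

By Proposition 3.1, bounded limit sets are connected. For polyhedra there is no other topological restriction, and this remains true for affine column sufficient functions.

**Theorem 5.3.** *Let $\Delta$ be a nonempty finite connected simplicial complex. In each of the following two classes there is a dimension $n$ such that, for $K=R^n_+$ and any $g$ satisfying $(\kappa)$, some $f$ in the class has a simplex as its solution set and a geometric realization of $\Delta$ as its limit set:*

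(i) *gradients of convex $C^\infty$ functions;*

(ii) *affine functions with a column sufficient matrix.*

**Proof.** If $\Delta$ is a point, take $f(x)=x$. Otherwise number the vertices $0,\dots,m$ so that each $j\ge1$ has a smaller neighbor. We regard $\Delta$ as the family of its nonempty faces.

Let $\zeta_0=\zeta_1=0$, and let $\zeta_2,\dots,\zeta_m$ be a basis of $e^\perp\subset R^m$ whose entries have absolute value at most $\omega\le1/3$. The points $v_j=(j+1)e+\zeta_j$ are affinely independent, and $0<v_0<\dots<v_m$. Let $\Sigma$ be their convex hull, and realize $|\Delta|$ as a subcomplex of $\Sigma$.

Part (i). Take $S=\Sigma\times\{1\}$ and $L=|\Delta|\times\{1\}$, so that $\operatorname{RMin}S=S$. A point of $|\Delta|$ that is not a vertex can descend toward the least vertex of the smallest face containing it. A vertex other than $v_0$ can descend along an edge. Hence $\operatorname{LMin}L=\{(v_0,1)\}=\operatorname{Min}S$, and Theorem 4.1 applies.

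Part (ii). For $I\in\Delta$ let $i=\min I$, and choose a decreasing edge path from $i$ to $0$. Define $h^I\in R^{m+1}$ by

$$h_j^I=\begin{cases}0,&j\in I,\\(i-j)^2,&j\text{ on the path},\\m^2+m+1,&\text{otherwise}.\end{cases}$$

Put $r=(0,1,\dots,m)$. We claim that if $\omega$ is small enough, then

$$\operatorname*{argmin}_j\,\bigl(\mu(h_j^I-r_j)+\nu r'_j\bigr)\in\Delta\tag{5.1}$$

whenever $(\mu,\nu)\in R^2_+\setminus\{0\}$ and $\max_j|r'_j-r_j|\le\omega$.

First let $r'=r$. For $\mu=0$ the set is $\{0\}$. For $\mu=1$ we minimize $h_j^I+(\nu-1)j$, and vertices outside $I$ and the path do worse than the vertex $0$. The set of minimizers is $\{\max I\}$ if $\nu<1$, and it is $I$ if $\nu=1$. If $\nu>1$, strict convexity shows that it consists of one vertex, or two consecutive vertices, of the path.

Sets of minimizers can only shrink under a small perturbation. So compactness of the segment $\mu+\nu=1$ proves the claim.

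Let $\ell(y)=Ay+\ell(0)\in R^{m+1}$ be the vector of barycentric coordinates with respect to $\Sigma$. Use the variables

$$x=(\xi,\mu,y,\lambda)\in R^\Delta\times R^\Delta\times R^m\times R^{m+1},$$

and label the components of $f$ and $g$ by these variables. Define

$$f_{\xi_I}=\xi_I-1,\qquad f_{\mu_I}=\mu_I-(1-\xi_I)+\sum_{J\ne I}(1-\xi_J),$$

$$f_y=A^T\Bigl(\sum_I\mu_I(h^I-r)-\lambda\Bigr),\qquad f_\lambda=\lambda+\ell(y).$$

Let $M$ be the matrix of $f$, and suppose $z_k(Mz)_k\le0$ for all $k$. Then $z_\xi=0$, and next $z_\mu=0$. The sum of the products is then $|z_\lambda|^2\ge0$, so they all vanish and $z_\lambda=0$. Thus $M$ is column sufficient.

The point $(e,0,v_0,0)$ is a solution. By (2.1), the same computation applies to its difference with any other solution. It follows that

$$\mathrm{SOL}(f,K)=\{e\}\times\{0\}\times\Sigma\times\{0\}.$$

*Every limit lies over $|\Delta|$.* Let $x=x(\boldsymbol\varepsilon)$ be close to the solution set. Then $\xi<e$ and $y>0$. If $\mu_I>0$, then $1-\xi_I>\sum_{J\ne I}(1-\xi_J)$. So at most one coordinate of $\mu$ is positive.

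Hence $A^T\lambda=\mu_IA^T(h^I-r)+q$ for some $I$, where $q=g_y(y,\boldsymbol\varepsilon_y)>0$. Pairing with $v_j$ gives

$$\lambda_j=\mu_I(h_j^I-r_j)+\nu r'_j+\text{const},$$

where $\nu=\langle q,e\rangle>0$ and $|r'_j-r_j|\le\omega$. If $\ell_j(y)>0$, complementarity gives $\lambda_j=0=\min_k\lambda_k$. By (5.1), the indices $j$ with $\ell_j(y)>0$ form a face of $\Delta$. So every limit of the $y$-components belongs to $|\Delta|$.

*Every point of $|\Delta|$ is reached.* Let $y^*$ be in the relative interior of the face $I$. For small $s>0$ put

$$\mu_I=s,\qquad\lambda=sh^I,\qquad1-\xi_I=s\,\#\Delta+g_{\mu_I}(s,s),$$

and put $\mu_J=0$ and $1-\xi_J=s$ for $J\ne I$. Define $y$ by

$$\ell_j(y)=-\lambda_j-g_{\lambda_j}(\lambda_j,s)\qquad(j\notin I),$$

with the remaining barycentric coordinates proportional to those of $y^*$. Then $x\to(e,0,y^*,0)$ as $s\to0$.

At the zero coordinates of $x$ we have $f_k(x)\ge0$. At the positive coordinates of $\mu$ and $\lambda$ we have $-f_k(x)=g_k(x_k,s)$. Finally, $-f_\xi=e-\xi$ and $-f_y=sA^Tr=se/m$ are positive and tend to zero, while $\xi$ and $y$ have positive limits.

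For each $\delta>0$, Lemma 2.5 therefore gives $x\in X_\delta$ when $s$ is small. Hence $\Lambda(f)=\{e\}\times\{0\}\times|\Delta|\times\{0\}$. $\square$

The necessary conditions of Section 3 hold for unbounded solution sets, but our construction uses compactness. We also do not know a characterization of the limit sets of general $\mathbf P_0$-functions. Example 3.4 shows that it must differ from Theorem 4.1.
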